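# A Convex Gaussian Min-Max Theorem for Every Event, with Repeated Features

Claude

*Autonomous unpublished manuscript*

**Abstract**

Versions of the Convex Gaussian Min-Max Theorem (CGMT) for repeated features compare optimal values and averages of the solution. We compare the law of the entire solution. Consider a strongly convex-concave problem with Gaussian noise, whose data matrix is a Gaussian Matrix Sum of order $K$ and dimension $d$. If any event has probability $p$ for its solution, and probability $q$ for the solution of an alternative denoising problem, then $p\le e^{CK^2}(q+e^{-d})^c$. The same bound holds with $p$ and $q$ exchanged. The constants are dimension-free, no smoothness or separability is needed, and the order $K^2$ is optimal. For separable problems we identify the likelihood ratio, which determines the law of the solution up to a vanishing total variation error. Central limit theorems and exact simultaneous coverage follow for regression with vector labels or complex variables.

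## 1 INTRODUCTION

Let $G\in\mathbb R^{n\times m}$ be a centered Gaussian matrix, $\nu$ an independent Gaussian vector, and $\psi$ a convex-concave function. We study the saddle point of

$$\min_{x\in\mathcal X}\max_{y\in\mathcal Y}\ \frac1{\sqrt d}\,x^TGy+\nu^Ty+\psi(x,y).\tag{1}$$

When $G$ has i.i.d. entries, the CGMT (Thrampoulidis et al., 2014) replaces it by two Gaussian vectors. Bosch and Panahi (2025) introduced Gaussian Matrix Sums, in which one i.i.d. matrix is used $K$ times. They stated that, in every dimension, such a problem and its alternative have the same expected value and the same law of the solution.

Ghane et al. (2026) disproved the equality of values. They also showed that no Gordon-type inequality holds in finite dimension for their corrected alternative when $K\ge2$. This leaves open how the laws of the two solutions are related. Our contributions are as follows.

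1. We prove a two-sided comparison for every event, in finite dimension, for Gaussian Matrix Sums of any order (Theorems 1 and 2). For bounded $K$, an event has vanishing probability in the primary problem if and only if it does in the alternative.
2. For separable problems, we show that the two laws differ asymptotically by the exponential of an explicit quadratic form in $8K^2$ statistics (Theorem 3). This gives the limiting expectation of every bounded measurable function of the solution.

### 1.1 Relevance to Machine Learning

Take the design matrix $G^T/\sqrt d$ and labels $\ell=G^T\theta^*/\sqrt d-\nu$, and consider

$$\min_\theta\ \tfrac12\big\|G^T\theta/\sqrt d-\ell\big\|^2+\mathcal R(\theta).\tag{2}$$

With $x=\theta-\theta^*$, a Legendre transform gives (1) with $\psi=\mathcal R(\theta^*+x)-\frac12\|y\|^2$. Vector labels, complex variables and convolutions all repeat entries of $G$.

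#### 1.1.1 Application of CGMT

The CGMT predicts that $\hat\theta$ behaves like a proximal operator applied to $\theta^*$ plus Gaussian noise. One proves this by showing that an atypical solution would have a noticeably worse objective value.

#### 1.1.2 Limitation of CGMT

That argument only detects properties that survive a small perturbation of the solution. It does not resolve the exact support, the largest coordinate, or the limiting fluctuations of the risk. These require a comparison of measures.

## 2 RELATED WORKS

The CGMT rests on the inequality of Gordon (1985). Akhtiamov et al. (2024) and Mallory et al. (2025) extend it to sums of independent bilinear forms. For a fixed number of columns, Ghane et al. (2026) prove convergence of optimal values and of suitable test functions, without a rate. Bosch (2026) proves an asymptotic one-sided inequality without convexity. These results need neither strong convexity nor noise. We use both to reach arbitrary events.

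Our alternative problem is the familiar one from state evolution (Loureiro et al., 2021). It has the form of the frozen process with an Onsager term described by Bosch (2026). Celentano et al. (2023) control Lipschitz functions of the Lasso, and Reeves (2025) couples first-order iterates to Gaussian ones with a dimension-free Euclidean error. Closeness in distance does not compare the probabilities of arbitrary events.

Our proof starts from the Kac–Rice formula, applied to empirical risks by Maillard et al. (2020) and, with matrix variables, by Asgari et al. (2025). Those works compute exponential rates, whereas we need the density within a constant factor. Comparison with a model in which the solution is sampled first also appears in Huang (2024). Our determinant estimate uses Gaussian resolvent calculus in the manner of Haagerup and Thorbjørnsen (2005) and Bandeira et al. (2023). Our bound on Jacobian traces is an exponential counterpart of the variance bound of Bellec and Zhang (2021).

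## 3 MAIN RESULTS

### 3.1 Notation

We write $\|\cdot\|$ for the Euclidean or operator norm, and $\|\cdot\|_F$, $\|\cdot\|_*$ for the Frobenius and nuclear norms. Vectors $z=(x,y)$ and matrices on $\mathbb R^{n+m}$ are split into $x$ and $y$ blocks. The density of $\mathcal N(0,\Sigma)$ is $\varphi_\Sigma$. A number $\kappa\ge1$ is fixed throughout. The constants $C,c>0$ depend only on $\kappa$ and may change between lines.

### 3.2 Comparison of the Primary and Alternative Laws

**Definition 1** (Gaussian Matrix Sum; Bosch and Panahi, 2025). Let $\tilde G\in\mathbb R^{\tilde n\times\tilde m}$ have i.i.d. standard Gaussian entries. A Gaussian Matrix Sum (GMS) of order $K$ is a matrix

$$G=\sum_{k=1}^KA_k^T\tilde GB_k$$

with deterministic $A_k\in\mathbb R^{\tilde n\times n}$ and $B_k\in\mathbb R^{\tilde m\times m}$.

We normalize so that $\sum_kA_k^TA_k\preceq I$ and $\sum_kB_k^TB_k\preceq I$, and take $d\ge\tilde n+\tilde m$ with $n+m\le Kd$. For a $K\times K$ matrix $M$, put

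$$\mathsf A(M)=\sum_{k,l}M_{kl}A_k^TA_l,\qquad \mathsf B(M)=\sum_{k,l}M_{kl}B_k^TB_l .$$

Their adjoints for the Frobenius inner product are $\mathsf A^*$ and $\mathsf B^*$.

Let $\nu\sim\mathcal N(0,\Sigma_\nu)$, and let $\hat z=(\hat x,\hat y)$ be the saddle point of the *primary* problem (1). Given positive semi-definite (PSD) $K\times K$ matrices $P,Q,S,T$, set

$$V=\mathsf A(S)\oplus\mathsf B(T),\qquad \Sigma=\mathsf A(Q)\oplus\big(\Sigma_\nu+\mathsf B(P)\big).$$

The *alternative* problem is

$$\min_{x\in\mathcal X}\max_{y\in\mathcal Y}\ \psi(x,y)+\tfrac12x^T\mathsf A(S)x-\tfrac12y^T\mathsf B(T)y+\xi_x^Tx-\xi_y^Ty,\qquad \xi\sim\mathcal N(0,\Sigma).\tag{3}$$

Its saddle point $Z(\xi)$ is Lipschitz in $\xi$. Let $J(\xi)=-DZ(\xi)$, set to zero where the derivative does not exist, and let $\bar J=\mathbb EJ(\xi)$. The state evolution equations are

$$P=\tfrac1d\mathsf A^*(\mathbb EZ_xZ_x^T),\quad Q=\tfrac1d\mathsf B^*(\mathbb EZ_yZ_y^T),\quad S=\tfrac1d\mathsf B^*(\bar J_{yy}),\quad T=\tfrac1d\mathsf A^*(\bar J_{xx}).\tag{4}$$

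**Assumption 1.**

- (a) The sets $\mathcal X,\mathcal Y$ are nonempty, closed and convex. The function $\psi$ is continuous, $\kappa^{-1}$-strongly convex in $x$ and $\kappa^{-1}$-strongly concave in $y$.
- (b) $\kappa^{-1}I\preceq\Sigma_\nu\preceq\kappa I$.
- (c) $(P,Q,S,T)$ solves (4), with $P,Q\preceq\kappa I$ and $\mathsf A(Q)\succeq\kappa^{-1}I$.

Proposition 1 below verifies (c) for regression. Define the *primary field*

$$\hat\xi=\big(G\hat y/\sqrt d,\ -G^T\hat x/\sqrt d-\nu\big)-V\hat z .$$

The optimality conditions give $\hat z=Z(\hat\xi)$ exactly. It therefore suffices to compare the law $\mu_{\mathcal P}$ of $\hat\xi$ with $\mu_{\mathcal A}=\mathcal N(0,\Sigma)$.

We regard a pair $M=(M_x,M_y)$ of $K\times K$ matrices as a vector in $\mathbb R^{2K^2}$, and define

$$\pi N=\frac{\big(\mathsf A^*(N_{xx}),\mathsf B^*(N_{yy})\big)}{\sqrt d},\qquad \iota M=\frac{\mathsf A(M_y)\oplus\mathsf B(M_x)}{\sqrt d},\qquad \beta(M,M')=\mathrm{Tr}[M_xM'_y+M_yM'_x].$$

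For a point $\xi$, write $z=Z(\xi)$ and $u=\Sigma^{-1}\xi$. Its *residual* is $s=(s_1,s_2,s_3,s_4)$, where

$$s_1=\pi(zz^T-\mathbb EZZ^T),\quad s_2=\pi(uu^T-\Sigma^{-1}),\quad s_3=\pi(zu^T+\bar J),\quad s_4=\pi(J(\xi)-\bar J).$$

All four are centered under $\mu_{\mathcal A}$, the third by Gaussian integration by parts. Put $c_0=1/(2\kappa)$.

**Theorem 1** (Likelihood Ratio). *Suppose that Assumption 1 holds and $K\le\sqrt d$. On the set $\{\|s\|<c_0\sqrt d\}$, the measure $\mu_{\mathcal P}$ has a density, and almost everywhere on this set*

$$\Big|\log\frac{d\mu_{\mathcal P}}{d\mu_{\mathcal A}}\Big|\le C\big(K^2+\|s\|^2\big).\tag{5}$$

*Furthermore, for both $\mu=\mu_{\mathcal P}$ and $\mu=\mu_{\mathcal A}$,*

$$\mu(\|s\|\ge\rho)\le e^{CK^2-c\rho^2},\qquad 0\le\rho\le\sqrt d.\tag{6}$$

#### 3.2.1 Proof Sketch

The density of $\hat\xi$ is a Gaussian factor times an expected determinant. Relative to $\varphi_\Sigma$, the logarithm of the first factor is $\frac12\mathrm{Tr}[V\bar J]$, up to the error in (5). Interpolating between the primary and alternative problems shows that the logarithm of the second is $-\frac12\mathrm{Tr}[V\bar J]$, up to the same error. These terms can have order $Kd$, and they cancel.

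Consequently $\mu_{\mathcal P}$ gives mass at least $e^{-CK^2}$ to points with a small residual. Gaussian concentration then controls $s_1,s_2,s_3$. The statistic $s_4$ can be discontinuous, so we control it by perturbing the primary problem and using that the perturbed density integrates to at most one. The proof is in Appendix B.

### 3.3 Extension of the Convex Gaussian Min-Max Theorem

**Theorem 2** (Comparison of All Events). *Under Assumption 1, every Borel set $\mathcal S\subset\mathbb R^{n+m}$ satisfies*

$$\mu_{\mathcal P}(\mathcal S)\le e^{CK^2}\big(\mu_{\mathcal A}(\mathcal S)+e^{-d}\big)^c,\qquad \mu_{\mathcal A}(\mathcal S)\le e^{CK^2}\big(\mu_{\mathcal P}(\mathcal S)+e^{-d}\big)^c .$$

*In particular, the same inequalities hold between the laws of the saddle points of (1) and (3).*

The proof is in Appendix C. For bounded $K$, the two laws are thus mutually contiguous, and polynomially or exponentially small probabilities remain so.

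To identify the likelihood ratio, we add a product structure.

**Assumption 2.** We have $K\le\kappa$. The coordinates of $x$, and those of $y$, are partitioned into groups of size at most $\kappa$. Over these groups, $\mathcal X$ and $\mathcal Y$ are products, $\psi$ is a sum, and the matrices $A_k^TA_l$, $B_k^TB_l$ and $\Sigma_\nu$ are block diagonal. Each group $i$ satisfies $\|\mathbb EZ_i\|\le\kappa$.

For fixed $z$, let $\Sigma_z$ be the covariance of $(Gy/\sqrt d,\,-G^Tx/\sqrt d-\nu)$. Define the linear map $\mathcal L$ and the quadratic form $\mathcal E$ by

$$\mathcal LM=\pi\,\mathbb E[J(\iota M)J],\qquad \mathcal E(M,M')=\mathbb E\Big[\big\|\Sigma_z^{-1/2}\big((\iota M')z-(\iota M)u\big)\big\|^2\ \Big|\ \|s\|<c_0\sqrt d\Big],$$

with expectations under $\mu_{\mathcal A}$. Finally, put

$$\Lambda(s)=\tfrac14\mathrm{Tr}\big[(\Sigma^{-1}\iota s_1)^2\big]+\tfrac12\Big[\beta(s_1,s_2)-\beta(s_3,s_3)-\mathcal E(s_1,s_3)+\beta\big(s_4,(I+\mathcal L)^{-1}s_4\big)\Big].\tag{7}$$

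**Theorem 3** (Functions of Solutions). *Suppose that Assumptions 1 and 2 hold as $d\to\infty$. Then $\Lambda$ is well defined and has bounded coefficients. There are bounded constants $\lambda_d$ such that*

$$\log\frac{d\mu_{\mathcal P}}{d\mu_{\mathcal A}}-\Lambda(s)-\lambda_d\longrightarrow0\tag{8}$$

*in probability under both measures. Consequently, if $\rho_d\to\infty$ slowly enough and $w=e^{\Lambda(s)}\mathbf 1\{\|s\|\le\rho_d\}$, then*

$$\sup_{\|\phi\|_\infty\le1}\left|\mathbb E\phi(\hat\xi)-\frac{\mathbb E[w(\xi)\phi(\xi)]}{\mathbb Ew(\xi)}\right|\longrightarrow0,$$

*where the supremum is over measurable functions.*

The proof is in Appendix D.

## 4 SPECIAL CASES

Under Assumption 2, the groups $\xi_i$ are independent. Theorem 3 then gives two limit laws, proved in Appendix E.

**Corollary 1** (Sums). *In the setting of Theorem 3, let $\phi_i$ be measurable with $\mathbb E|\phi_i(\xi_i)|^3\le\kappa$, and put*

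$$U(\xi)=d^{-1/2}\sum_i\big(\phi_i(\xi_i)-\mathbb E_{\mu_{\mathcal A}}\phi_i\big).$$

*Suppose that the covariance of $(U,s)$ under $\mu_{\mathcal A}$ tends to $\Omega$, and that the symmetric matrix of $\Lambda$, as a form in $(U,s)$, tends to $H$. Then under $\mu_{\mathcal P}$,*

$$(U,s)\Rightarrow\mathcal N\big(0,(I-2\Omega H)^{-1}\Omega\big).$$

Both matrix sequences are bounded, so the limits always exist along subsequences.

**Corollary 2** (Extremes). *In the setting of Theorem 3, let $p_i=\Pr(\xi_i\notin\mathcal S_i)$ satisfy $p_i\le\frac12$ and $\sum_ip_i\le\kappa$. Then*

$$\Pr(\hat\xi_i\in\mathcal S_i\text{ for all }i)-\prod_i(1-p_i)\longrightarrow0 .$$

**Remark 1** (Sharpness). Take the trace form $x^TGy=\mathrm{Tr}[X^T\tilde GY]$, with $\psi=0$ and $\Sigma_\nu=\sigma^2I$. Let $\mathcal X=\{\sqrt d\,O\}$ and $\mathcal Y=\{\sqrt d\,O'\}$, where $O$ and $O'$ have $K$ orthonormal columns. Then $P=Q=I$ and $S=T=0$.

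The entries of $O^T\xi_x$ and $-\xi_y^TO'$ form $K^2$ independent Gaussian pairs. Each pair has correlation $(1+\sigma^2)^{-1/2}$ under $\mu_{\mathcal P}$ and zero under $\mu_{\mathcal A}$. This has three consequences.

- For $\sigma=0$, the two measures are singular. The noise cannot simply be dropped.
- For $\sigma=1$, the likelihood ratio is unbounded and its law does not depend on $d$. Hence Theorem 2 fails with $c=1$, and the weight in Theorem 3 is needed.
- For $\sigma=1$, consider the event that the $K^2$ products sum to more than $K^2/2$. Its probability tends to one under $\mu_{\mathcal P}$ as $K\to\infty$, and is at most $e^{-cK^2}$ under $\mu_{\mathcal A}$. Taking $d\ge K^2$ shows that $e^{CK^2}$ cannot be replaced by $e^{o(K^2)}$.

## 5 APPLICATIONS

**Proposition 1.** *Consider (2), with $K\le\kappa$, $\mathbb EGG^T\succeq(d/\kappa)I$, and noise as in Assumption 1(b). Let $\mathcal R$ be finite and $\kappa^{-1}$-strongly convex, with a subgradient at $\theta^*$ of norm at most $\kappa\sqrt d$. Then (4) has a solution for which Assumption 1 holds, with $\kappa$ replaced by a constant $C$.*

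The proof is in Appendix F. In this setting $\mathsf A(S)=d^{-1}\mathbb E[G(I+\mathsf B(T))^{-1}G^T]\succeq cI$, and the debiased estimator satisfies

$$\hat\theta^{\rm deb}:=\hat\theta+\mathsf A(S)^{-1}\frac{G}{\sqrt d}\Big(\ell-\frac{G^T\hat\theta}{\sqrt d}\Big)=\theta^*-\mathsf A(S)^{-1}\hat\xi_x .$$

Theorem 2 therefore compares the whole debiased estimator with one Gaussian vector.

### 5.1 Regularized Regression with Vector Valued Labels

Let $A_k$ and $B_k$ select the $k$th column of the parameter and residual matrices. With $\tilde n$ features and $\tilde m\ge d/\kappa$ samples, we have $\mathbb EGG^T=\tilde mI$.

Suppose that the noise is independent across samples and that $\mathcal R$ is a sum over rows, with bounded subgradients at the rows of $\theta^*$. An example is the group elastic net with bounded signal rows. Strong convexity gives $\|Z_i\|\le C(1+\|\xi_i\|)$, so Assumption 2 holds.

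By Corollary 1, the squared error $\|\hat\theta-\theta^*\|^2$ and the exact number of selected rows have Gaussian fluctuations at scale $\sqrt d$, centered at their state evolution values.

Next, place around each debiased row an ellipsoid whose coverage under $\mu_{\mathcal A}$ is $(1-\alpha)^{1/\tilde n}$. By Corollary 2, as $\tilde n\to\infty$, these ellipsoids cover all true rows simultaneously with probability tending to $1-\alpha$.

### 5.2 Regularized Complex Variable Regression

Let $A_1,A_2$ select real and imaginary parts, let $B_1=I/\sqrt2$, and let $B_2$ be multiplication by $\mathrm i/\sqrt2$. This gives a complex Gaussian design. With complex coordinates as groups, the conclusions of Section 5.1 hold under the corresponding assumptions.

### 5.3 Regularized Convolutional Regression

Consider a filter with a bounded number $K$ of taps and any number of channels. Let $A_k$ select tap $k$, and let $B_k$ be $K^{-1/2}$ times the corresponding shift of the output grid into the input grid. Then $\mathbb EGG^T=(m/K)I$.

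If $m$ is proportional to $d$, Proposition 1 and Theorem 2 apply, including to non-separable regularizers. For example, $\|\hat\theta^{\rm deb}-\theta^*\|_\infty\le C\sqrt{\log d}$ with probability at least $1-Cd^{-10}$.

## 6 CONCLUSION

With repeated features, the primary and alternative laws need not be equal. Their likelihood ratio is nevertheless controlled by $O(K^2)$ statistics, whatever the dimension. This suffices to transfer every event and, for separable problems, to determine the primary law in total variation. Our proofs use strong convexity and additive Gaussian noise. We leave open the removal of the first, and the correct formulation without the second.

## References

D. Akhtiamov, D. Bosch, R. Ghane, K. N. Varma, and B. Hassibi. A novel Gaussian min-max theorem and its applications. arXiv:2402.07356, 2024.

K. Asgari, A. Montanari, and B. Saeed. Local minima of the empirical risk in high dimension: General theorems and convex examples. arXiv:2502.01953, 2025.

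A. S. Bandeira, M. T. Boedihardjo, and R. van Handel. Matrix concentration inequalities and free probability. *Inventiones Mathematicae*, 234, 2023.

P. C. Bellec and C.-H. Zhang. Second-order Stein: SURE for SURE and other applications in high-dimensional inference. *Annals of Statistics*, 49, 2021.

S. G. Bobkov, F. Götze, and C. Houdré. On Gaussian and Bernoulli covariance representations. *Bernoulli*, 7, 2001.

D. Bosch. A matrix Gordon inequality for non-convex min-max problems via nested Gibbs measures. arXiv:2612.20278, 2026.

D. Bosch and A. Panahi. A novel convex Gaussian min max theorem for repeated features. *AISTATS*, PMLR 258, 2025.

S. Boucheron, G. Lugosi, and P. Massart. *Concentration Inequalities*. Oxford University Press, 2013.

M. Celentano, A. Montanari, and Y. Wei. The Lasso with general Gaussian designs with applications to hypothesis testing. *Annals of Statistics*, 51, 2023.

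R. Ghane, V. Malik, and B. Hassibi. A convex Gaussian min-max theorem for matrix variables. arXiv:2612.44434, 2026.

Y. Gordon. Some inequalities for Gaussian processes and applications. *Israel Journal of Mathematics*, 50, 1985.

U. Haagerup and S. Thorbjørnsen. A new application of random matrices: $\mathrm{Ext}(C^*_{\rm red}(F_2))$ is not a group. *Annals of Mathematics*, 162, 2005.

B. Huang. Capacity threshold for the Ising perceptron. *FOCS*, 2024.

B. Loureiro, G. Sicuro, C. Gerbelot, A. Pacco, F. Krzakala, and L. Zdeborová. Learning Gaussian mixtures with generalised linear models: Precise asymptotics in high-dimensions. *NeurIPS*, 2021.

A. Maillard, G. Ben Arous, and G. Biroli. Landscape complexity for the empirical risk of generalized linear models. *MSML*, 2020.

M. E. Mallory, K. H. Huang, and M. Austern. Universality of high-dimensional logistic regression and a novel CGMT under dependence with applications to data augmentation. arXiv:2502.15752, 2025.

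B. Maurey. Some deviation inequalities. *Geometric and Functional Analysis*, 1, 1991.

G. Reeves. Dimension-free bounds for generalized first-order methods via Gaussian coupling. arXiv:2508.10782, 2025.

R. T. Rockafellar. Monotone operators associated with saddle-functions and minimax problems. *Proceedings of Symposia in Pure Mathematics*, 18, 1970.

C. Thrampoulidis, S. Oymak, and B. Hassibi. The Gaussian min-max theorem in the presence of convexity. arXiv:1408.4837, 2014.

## A Standard Lemmas and Theorems

Let $g,g'$ be independent standard Gaussian vectors. We use the following facts, found in Boucheron et al. (2013) unless otherwise indicated.

- **Poincaré inequality.** $\mathrm{Var}f(g)\le\mathbb E\|\nabla f(g)\|^2$.
- **Lipschitz concentration.** If $f$ is $L$-Lipschitz, then $\mathbb Ee^{f(g)-\mathbb Ef(g)}\le e^{L^2/2}$. Together with $\mathbb E\|\tilde G\|\le\sqrt{\tilde n}+\sqrt{\tilde m}$, this gives $\Pr(\|\tilde G\|>3\sqrt d)\le e^{-d/2}$.
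- **Enlargement** (Maurey, 1991). $\Pr(\mathrm{dist}(g,E)\ge\rho)\le e^{-\rho^2/4}/\Pr(g\in E)$.
- **Covariance identity** (Bobkov et al., 2001). $\mathrm{Cov}(f(g),h(g))=\int_0^1\mathbb E\langle\nabla f(g),\nabla h(tg+\sqrt{1-t^2}g')\rangle dt$.
- **Efron–Stein inequality.** A function of $N$ independent variables that changes by at most $\delta$ when one variable changes has variance at most $N\delta^2$.

Let $\partial\psi=\partial_x\psi\times\partial_y(-\psi)$, including the normal cones of $\mathcal X$ and $\mathcal Y$. Under Assumption 1(a), the operator $\partial\psi-\kappa^{-1}I$ is maximal monotone (Rockafellar, 1970).

Call a matrix $L$ *admissible* if $v^TLv\ge-c_0\|v\|^2$ for all $v$. For such $L$, Minty's theorem shows that

$$0\in\partial\psi(z)+Lz+b\tag{9}$$

has a unique solution. Strong monotonicity makes the solution $2\kappa$-Lipschitz in $b$, and $\kappa$-Lipschitz if $L+L^T\succeq0$.

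## B Proof of Theorem 1

### B.1 Problem Setup

For $\Gamma\in\mathbb R^{\tilde n\times\tilde m}$, put $G(\Gamma)=\sum_kA_k^T\Gamma B_k$ and

$$W(\Gamma)=\frac1{\sqrt d}\begin{pmatrix}0&G(\Gamma)\\-G(\Gamma)^T&0\end{pmatrix},\qquad W=W(\tilde G),\qquad \xi_0=(0,-\nu).$$

Then $\hat z$ solves (9) with $(L,b)=(W,\xi_0)$, and $Z(\xi)$ solves it with $(L,b)=(V,\xi)$. Also $\hat\xi=(W-V)\hat z+\xi_0$.

**Norms.** For $z=(x,y)$, let $X=[A_1x,\dots,A_Kx]$ and $Y=[B_1y,\dots,B_Ky]$. Define two seminorms,

$$[z]=\frac{\max(\|X\|,\|Y\|)}{\sqrt d}\le\frac{\|z\|}{\sqrt d},\qquad |z|=\big(\|X\|_F^2+\|Y\|_F^2\big)^{1/2}\le\min\big(\|z\|,\sqrt{2Kd}\,[z]\big).$$

Stacking the $A_k$, or the $B_k$, gives a contraction. Thus $\mathsf A(M)$, $\mathsf B(M)$ and $G(\Gamma)$ are obtained from $M\otimes I$ and $I_K\otimes\Gamma$ by multiplying by contractions. It follows that

$$\|\iota M\|_F\le\|M\|,\qquad\|\iota M\|\le\|M\|/\sqrt d,\qquad\|(\iota M)z\|\le[z]\,\|M\|,\tag{10}$$

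$$\|W(\Gamma)\|\le\frac{\|\Gamma\|}{\sqrt d},\qquad\|W(\Gamma)\|_F\le\sqrt{\frac{2K}d}\,\|\Gamma\|_F,\qquad\|W(\Gamma)\|_*\le\frac{2K}{\sqrt d}\|\Gamma\|_*.\tag{11}$$

We have $\mathrm{Tr}[N\,\iota M]=\beta(\pi N,M)$ and $\sup_{\|M\|=1}\beta(M,M')=\|M'\|$. By duality,

$$\|\pi N\|\le\|N\|_F,\qquad \|\pi(zv^T)\|=\|\pi(vz^T)\|\le[z]\,\|v\|.\tag{12}$$

For a unit vector $v\in\mathbb R^K$, we have $\|\sum_kv_kA_k\|_F^2\le\tilde n$. Hence $\|\mathsf A^*(N)\|\le d\|N\|$, and likewise for $\mathsf B^*$. In particular $0\preceq V\preceq\kappa I$. Assumption 1 also gives $\kappa^{-1}I\preceq\Sigma\preceq2\kappa I$.

**The covariance map.** Define the linear map $\eta(N)=\mathbb E[WNW^T]$ on deterministic matrices. Its diagonal blocks are $\iota\pi N$. Write $\eta=\iota\pi+\eta_1$. The upper right block of $\eta_1(N)$ is

$$-\frac1d\mathbb E[GN_{yx}G]=-\frac1d\sum_{k,l}A_k^T\big(B_kN_{yx}A_l^T\big)^TB_l,\tag{13}$$

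and the lower left block is analogous. Transposing blocks preserves the Frobenius norm, so

$$\|\eta_1(N)\|_F\le\frac{\|N\|_F}d,\qquad\|\eta_1(zz^T)\|_F\le\frac{|z|^2}d,\qquad\|\eta_1(N)\|\le\frac{K^2\|N\|}d.\tag{14}$$

The identity $Gy\,(x^TGv_y)=G\,yv_y^T\,G^Tx$, and its counterpart for the other block, give

$$\eta_1(zz^T)\,v=-\big(\iota\pi(zv^T)\big)z.\tag{15}$$

With $\Sigma_0=0\oplus\Sigma_\nu$, equations (4) imply $V=\iota\pi\bar J$ and $\Sigma=\Sigma_0+\iota\pi(\mathbb EZZ^T)$. Therefore

$$\Sigma_z=\Sigma_0+\eta(zz^T)=\Sigma+\iota s_1+\eta_1(zz^T).\tag{16}$$

**The regular set.** Let $s'=(s_1,s_2,s_3)$, and let $\mathcal G$ be the open set $\{\|s'\|<c_0\sqrt d\}$. Since $\pi(zz^T)=(X^TX,Y^TY)/\sqrt d$, we always have

$$[z]^2,\ [u]^2\le\kappa+\|s'\|/\sqrt d.\tag{17}$$

Let $\omega=(\tilde G,\Sigma_\nu^{-1/2}\nu)$, and write $Wz+\xi_0=\mathcal M_z\omega$. Then $\Sigma_z=\mathcal M_z\mathcal M_z^T$ and $\|\mathcal M_z\|\le\sqrt2[z]+\sqrt\kappa$. We claim that

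$$cI\preceq\Sigma_z\preceq CI\quad\text{on }\mathcal G.\tag{18}$$

The upper bound follows from (17). For the lower bound, $\Sigma_z\succeq\Sigma_0$ gives $\|\Sigma_z^{1/2}v\|\ge c\|v_y\|$. By (10) and (16), the $xx$ block of $\Sigma_z$ is at least $c_0I$, so also $\|\Sigma_z^{1/2}v\|\ge c\|v_x\|-C\|v_y\|$. These two bounds prove (18).

**Resolvents.** Strong monotonicity, differentiated in a direction $v$, gives

$$v^TJv\ge(Jv)^T(V+\kappa^{-1}I)Jv.\tag{19}$$

If $L$ is admissible and $v'=(I+(L-V)J)v$, it follows that $v'^TJv\ge c_0\|Jv\|^2$. Thus $\|Jv\|\le2\kappa\|v'\|$, and $v'=0$ forces $v=0$.

The matrix $I+(L-V)J$ is therefore invertible. Its determinant is positive, because the admissible matrices form a convex set containing $V$. Define

$$f(L)=\log\det\big(I+(L-V)J\big),\qquad R(L)=J\big(I+(L-V)J\big)^{-1}.$$

These satisfy

$$\|R\|\le2\kappa,\qquad df=\mathrm{Tr}[R\,dL],\qquad dR=-R\,(dL)\,R.\tag{20}$$

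Below, $\mathbb E_\omega$ denotes expectation with $\xi$, and hence $z$ and $J$, held fixed.

### B.2 The Gaussian Factor

Fix $\xi\in\mathcal G$. Put $b=\xi+Vz$ and $\chi=\mathrm{Tr}[V\bar J]=\beta(\pi\bar J,\pi\bar J)$. By (15) and (16),

$$b=\Sigma_zu+r,\qquad r=(\iota s_3)z-(\iota s_1)u,\qquad\|r\|\le C\|s'\|.\tag{21}$$

Consequently $b^T\Sigma_z^{-1}b=u^Tb+u^Tr+r^T\Sigma_z^{-1}r$. The terms in $u^Tb+u^Tr$, other than $u^T\xi$, are computed from

$$u^T(V+\iota s_3)z=\beta(s_3-\pi\bar J,\ s_3+\pi\bar J)=\beta(s_3,s_3)-\chi,$$

$$u^T(\iota s_1)u=\beta(s_1,s_2)+\mathrm{Tr}[\Sigma^{-1}\iota s_1].$$

With $\delta=\log\det(\Sigma^{-1}\Sigma_z)-\mathrm{Tr}[\Sigma^{-1}\iota s_1]$, we obtain the exact identity

$$2\log\frac{\varphi_{\Sigma_z}(b)}{\varphi_\Sigma(\xi)}=\chi+\beta(s_1,s_2)-\beta(s_3,s_3)-r^T\Sigma_z^{-1}r-\delta.\tag{22}$$

Since $\Sigma$ is block diagonal, $\mathrm{Tr}[\Sigma^{-1}\eta_1(zz^T)]=0$. Hence $\delta$ is the remainder in the first-order expansion of $\log\det$ at $\Sigma$. By (14), (16) and (18),

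$$|\delta|\le C\|\Sigma_z-\Sigma\|_F^2\le C(K^2+\|s_1\|^2).$$

The right side of (22) is therefore $\chi+O(K^2+\|s'\|^2)$.

### B.3 The Density of the Primary Field

Let $N=\iota M$ with $\|M\|\le c_0\sqrt d$, so that $W+N$ is admissible. Let $\hat z^N$ solve (9) with $(L,b)=(W+N,\xi_0)$, and set $\hat\xi^N=(W+N-V)\hat z^N+\xi_0$. The choice $N=0$ gives $\hat\xi$.

**Lemma 1.** *On $\mathcal G$, the field $\hat\xi^N$ has density*

$$p_N(\xi)=\varphi_{\Sigma_z}(b-Nz)\ \mathbb E_\omega\big[e^{f(W+N)}\ \big|\ \mathcal M_z\omega=b-Nz\big].\tag{23}$$

*Moreover,*

$$\log p_N(\xi)=\log\varphi_{\Sigma_z}(b-Nz)+\mathbb E_\omega f(W+N)+O(K^2).\tag{24}$$

*Proof.* For admissible $L$, the map $\xi\mapsto\xi-(L-V)Z(\xi)$ is a bi-Lipschitz bijection. Indeed, its inverse sends $v$ to $v+(L-V)z$, where $z$ solves (9) with constant term $v$. Its Jacobian determinant is $e^{f(L)}$ almost everywhere.

Add independent $\mathcal N(0,\epsilon I)$ noise to $\xi_0$. Changing variables for fixed $\omega$ shows that the resulting field has density

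$$\mathbb E_\omega\big[\varphi_{\epsilon I}(b-Nz-\mathcal M_z\omega)\,e^{f(W+N)}\big].$$

The function $e^{f(W+N)}$ is a polynomial in $\omega$, with coefficients bounded uniformly in $\xi$. By (18), this density converges boundedly on $\mathcal G$ to (23) as $\epsilon\to0$. The fields converge in law to $\hat\xi^N$. Testing against continuous functions compactly supported in $\mathcal G$ proves (23).

The conditional law in (23) is that of $\omega+\mathcal M_z^Tv$, where

$$v=\Sigma_z^{-1}(b-Nz-\mathcal M_z\omega).$$

This changes $W$ to $W+W(\Gamma)$, with

$$\Gamma=d^{-1/2}\sum_k\big[(A_kv_x)(B_ky)^T-(A_kx)(B_kv_y)^T\big],\qquad\|\Gamma\|_*\le|v|\,|z|/\sqrt d.\tag{25}$$

Let $\Theta=f(W+N+W(\Gamma))-f(W+N)$. The vector $g=\Sigma_z^{-1/2}\mathcal M_z\omega$ is standard Gaussian, of dimension at most $Kd$. By (21),

$$v=u+\Sigma_z^{-1}(r-Nz)-\Sigma_z^{-1/2}g,$$

so $|v|\le C(\sqrt{Kd}+\|g\|)$. Equations (11), (20) and (25) now give

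$$|\Theta|\le CK^2+CK^{3/2}\|g\|/\sqrt d.\tag{26}$$

Thus $\log\mathbb E_\omega e^{2|\Theta|}\le CK^2$.

Since $\|R\|_F\le C\sqrt{Kd}$, the function $f(W+N)$ is $CK$-Lipschitz in $\tilde G$. Jensen's inequality bounds $\mathbb E_\omega e^{f(W+N)+\Theta}$ from below. Cauchy–Schwarz and Lipschitz concentration bound it from above. Together they give (24). ∎

### B.4 The t-derivative

Fix $\xi$. For $t\in[0,1]$, set

$$L_t=\sqrt t\,W+(1-t)V,\qquad R_t=R(L_t),\qquad\bar R_t=\mathbb E_\omega R_t,\qquad a_t=\pi(\bar R_t-\bar J).$$

Then $f(L_0)=0$ and $a_0=s_4$.

**Lemma 2.** *For all $t,t'\in[0,1]$, we have $\|a_t\|\le C(K+\|a_{t'}\|)$. Moreover,*

$$\mathbb E_\omega f(W)=-\chi/2+O(K^2+\|s_4\|^2).$$

*Proof.* Gaussian integration by parts, (20) and $W^T=-W$ give

$$\frac{d}{dt}\bar R_t=\mathbb E_\omega\big[R_t(V-\eta(R_t))R_t\big],\qquad\frac d{dt}\mathbb E_\omega f(L_t)=\tfrac12\mathbb E_\omega\mathrm{Tr}[R_t\eta(R_t)]-\mathrm{Tr}[V\bar R_t].$$

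By (11), (12) and (20), each of the $2K^2$ coordinates of $\pi R_t$ is $C\sqrt{K/d}$-Lipschitz in $\tilde G$. The Poincaré inequality gives

$$\mathbb E_\omega\|\pi(R_t-\bar R_t)\|^2\le CK^3/d.\tag{27}$$

We also have $\eta(R_t)-V=\iota\pi(R_t-\bar J)+\eta_1(R_t)$. The first derivative formula and (14) therefore give $\|\frac d{dt}a_t\|\le C(K+\|a_t\|)$. Grönwall's inequality, in either time direction, proves the first claim.

Completing the square in the second formula gives

$$2\frac d{dt}\mathbb E_\omega f(L_t)=-\chi+\beta(a_t,a_t)+\mathbb E_\omega\mathrm{Tr}[R_t\eta_1(R_t)]+O(K^3/d).\tag{28}$$

The trace is $O(K)$ by (14). Integrating in $t$ proves the second claim. ∎

Combine (22), Lemma 2, and (24) with $N=0$. The two multiples of $\chi$ cancel, which proves (5) on all of $\mathcal G$.

### B.5 Tails of the Residual

Call a random vector *controlled* under a measure if it satisfies a bound of the form (6). Sums and constant multiples of controlled vectors are controlled, and so is the constant $K$. Events of probability at most $e^{CK^2-cd}$ may be discarded. We may assume $K\le c_1\sqrt d$ for a small constant $c_1$, since otherwise (6) is trivial.

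We use the following criterion. Suppose that $v\in\mathbb R^{2K^2}$ satisfies

$$\int_{\mathcal G}e^{\beta(M,v)}d\mu\le e^{C(K^2+\|M\|^2)}\qquad\text{whenever }\|M\|\le c_0\sqrt d.\tag{29}$$

Then $v\mathbf 1_{\mathcal G}$ is controlled. To see this, apply Markov's inequality with $\|M\|=c\rho$ in each direction of a $\frac12$-net of the sphere. Such a net can be chosen with at most $5^{2K^2}$ points.

**Step 1: $s'$ under $\mu_{\mathcal A}$.** Both $z$ and $u$ are $\kappa$-Lipschitz in $\xi$. The Poincaré inequality, applied to each coordinate with (12) and (17), gives

$$\mathbb E\|s'\|^2\le CK^2\,\mathbb E\big([z]^2+[u]^2\big)\le CK^2\big(1+\mathbb E\|s'\|/\sqrt d\big).$$

Hence $\mathbb E\|s'\|^2\le CK^2$. The set $\{\|s'\|\le CK\}$ therefore has measure at least $\frac12$, and lies in $\mathcal G$ when $c_1$ is small.

By (12) and (17),

$$\|s'(\xi)-s'(\xi^0)\|\le C\|\xi-\xi^0\|\qquad\text{if }\xi^0\in\mathcal G\text{ and }\|\xi-\xi^0\|\le\sqrt d.\tag{30}$$

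The enlargement inequality now shows that $s'$ is controlled. In particular, $\mathcal G^c$ may be discarded.

**Step 2: $s_4$ under $\mu_{\mathcal A}$.** Let $N=\iota M$ with $\|M\|\le c_0\sqrt d$. The change of variables in Lemma 1, with $L=V+N$, gives

$$\int\varphi_\Sigma(\xi-Nz)\det(I+NJ)\,d\xi=1 .$$

On $\mathcal G$, the logarithm of the ratio of this integrand to $\varphi_\Sigma(\xi)$ is at least

$$u^TNz+\mathrm{Tr}[NJ]-C\|M\|^2=\beta(M,s_3+s_4)-C\|M\|^2 .$$

Thus (29) holds for $s_3+s_4$. This proves (6) for $\mu_{\mathcal A}$.

**Step 3: $s'$ under $\mu_{\mathcal P}$.** By Step 2, a set $\mathcal G_0=\{\|s\|\le CK\}\subset\mathcal G$ has $\mu_{\mathcal A}(\mathcal G_0)\ge\frac12$. By (5), the set $E=\{\omega:\hat\xi(\omega)\in\mathcal G_0\}$ has Gaussian measure at least $e^{-CK^2}$.

Let $\omega^0\in E$ have saddle point $z^0$ and field $\xi^0$. For any other $\omega$, the point $z^0$ solves (9) with matrix $W$ and constant term $\xi_0-\mathcal M_{z^0}(\omega-\omega^0)$. Hence $\|\hat z-z^0\|\le C\|\omega-\omega^0\|$, and

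$$\|\hat\xi-\xi^0\|=\|(W-V)(\hat z-z^0)+\mathcal M_{z^0}(\omega-\omega^0)\|\le C(1+\|W\|)\|\omega-\omega^0\|.$$

Discard the event $\|W\|>3$. The enlargement inequality for $E$, together with (30), shows that $s'$ is controlled under $\mu_{\mathcal P}$.

**Step 4: $s_4$ under $\mu_{\mathcal P}$.** By (20),

$$\mathbb E_\omega f(W+N)\ge\mathbb E_\omega f(W)+\mathrm{Tr}[N\bar R_1]-C\|N\|_F^2 .$$

Apply (24) with $N=\iota M$ and with $N=0$. On $\mathcal G$, we obtain

$$\log\frac{p_N}{p_0}\ge\beta(M,v)-C(K^2+\|M\|^2),\qquad v=\pi\big(z(\Sigma_z^{-1}b)^T+\bar R_1\big).$$

Since $\int_{\mathcal G}p_N\le1$, this proves (29) for $v$ under $\mu_{\mathcal P}$.

By (21), $v=s_3+a_1+\pi(z(\Sigma_z^{-1}r)^T)$. Lemma 2 therefore gives, on $\mathcal G$,

$$\|s_4\|\le C(K+\|a_1\|)\le C(K+\|v\|+\|s'\|).$$

Hence $s_4$ is controlled under $\mu_{\mathcal P}$. This completes the proof of Theorem 1. ∎

## C Proof of Theorem 2

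Put $\alpha=\mu_{\mathcal A}(\mathcal S)+e^{-d}$. The claim is trivial if $K>\sqrt d$ or $\alpha\ge1$. Otherwise, Theorem 1 gives, for $\rho\le c_0\sqrt d$,

$$\mu_{\mathcal P}(\mathcal S)\le e^{C(K^2+\rho^2)}\alpha+e^{CK^2-c\rho^2}.$$

Take $\rho^2=\min\big(c_0^2,\frac1{2C}\big)\log(1/\alpha)$. This is allowed because $\alpha\ge e^{-d}$, and it gives the first inequality. Theorem 1 is symmetric in the two measures, so the second follows in the same way. ∎

## D Proof of Theorem 3

Let $\xi\sim\mu_{\mathcal A}$ be independent of $\omega$. The matrix $J$ is now block diagonal. It is also symmetric, since each block is the Jacobian of a gradient map. The groups $(\xi_i,z_i,J_i)$ are independent, and all their moments are bounded.

By (6), $s$ is tight. We may therefore use estimates that are uniform on $\{\|s\|\le\rho\}$ for each fixed $\rho$.

The letters $D,D'$ denote deterministic matrices of bounded operator norm that are block diagonal over the groups. Call a random quantity *stable* if it differs from a bounded deterministic sequence by $o_P(1)$. Polynomials in stable quantities are stable. By Chebyshev's inequality, the quantities

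$$\tfrac1dv^TDv',\quad\tfrac1dv^TDJD'v',\quad\tfrac1d\mathrm{Tr}[DJ],\quad\tfrac1d\mathrm{Tr}[DJD'J],\qquad v,v'\in\{z,\xi\},\tag{31}$$

are all stable, and each is close to its mean.

Write $f=f(W)$ and $\bar f=\mathbb E_\omega f$. By (23), with $\Theta$ as in Lemma 1 for $N=0$,

$$\log\frac{d\mu_{\mathcal P}}{d\mu_{\mathcal A}}=\log\frac{\varphi_{\Sigma_z}(b)}{\varphi_\Sigma(\xi)}+\bar f+\log\mathbb E_\omega e^{f-\bar f+\Theta}.\tag{32}$$

We expand the three terms in turn.

### D.1 The Gaussian Factor

The matrix $\iota s_1$ has bounded Frobenius norm and vanishing operator norm. Hence

$$\log\det(I+\Sigma^{-1}\iota s_1)=\mathrm{Tr}[\Sigma^{-1}\iota s_1]-\tfrac12\mathrm{Tr}[(\Sigma^{-1}\iota s_1)^2]+o_P(1).$$

By (13), $\eta_1(zz^T)$ is a sum of $2K^2$ matrices of the form $d^{-1}(Dz)(D'z)^T$. Sylvester's identity writes $\det\Sigma_z/\det(\Sigma+\iota s_1)$ as the determinant of a matrix of bounded size with stable entries. This determinant is bounded away from zero by (18), because the perturbation has bounded rank. So $\delta+\frac12\mathrm{Tr}[(\Sigma^{-1}\iota s_1)^2]$ is stable.

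The inverse of the same small matrix has stable entries. Woodbury's identity therefore gives

$$\Sigma_z^{-1}=\Sigma^{-1}+\frac1d\sum_j(D_jz)(D_j'z)^T+o_P(1)\tag{33}$$

in operator norm, with boundedly many terms.

By (31) and (33), the coefficients of $r^T\Sigma_z^{-1}r$, as a form in $(s_1,s_3)$, are stable. They are bounded on $\mathcal G$, so

$$r^T\Sigma_z^{-1}r=\mathcal E(s_1,s_3)+o_P(1).$$

Thus (22) supplies $\chi/2$ and the first four terms of (7), up to a stable quantity.

### D.2 The Mean Log-Determinant

We first show that $I+t\mathcal L$ has a uniformly bounded inverse for $t\in[0,1]$.

The map $\iota\pi$ is completely positive, being the block diagonal part of $\eta$. So is $\mathcal K(N)=\iota\pi\,\mathbb E[JNJ]$. By (19),

$$\mathcal K(V+\kappa^{-1}I)\preceq\iota\pi\bar J=V\preceq(1-c)(V+\kappa^{-1}I).$$

A completely positive map attains its operator norm at the identity. Hence $\|\mathcal K^j(N)\|\le C(1-c)^j\|N\|$.

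We have $\mathcal L^{j+1}M=\pi\,\mathbb E[J\mathcal K^j(\iota M)J]$ and $\|\pi N\|\le C\sqrt d\,\|N\|$. With (10), this gives $\|\mathcal L^j\|\le C(1-c)^j$, and the Neumann series proves the claim.

Next, integrate by parts in $R_t=J-R_t(\sqrt t\,W-tV)J$. This gives

$$\bar R_t=J-t\,\mathbb E_\omega\big[R_t(\eta(R_t)-V)\big]J=J-t\,\bar R_t(\iota a_t)J+o(1).\tag{34}$$

The error is in Frobenius norm and is uniform in $t$, by (14) and (27). Lemma 2 bounds $a_t$, so (10) and (34) give

$$\|\bar R_t-J\|=o(1).\tag{35}$$

We may therefore replace the last $\bar R_t$ in (34) by $J$. Applying $\pi$ and using (31), we get $a_t=s_4-t\mathcal La_t+o_P(1)$. Hence, uniformly in $t$,

$$a_t=(I+t\mathcal L)^{-1}s_4+o_P(1).$$

The map $\mathcal L$ is symmetric for $\beta$, because $\beta(M,\mathcal LM')=\mathbb E\,\mathrm{Tr}[(\iota M)J(\iota M')J]$. Since $\int_0^1(I+t\mathcal L)^{-2}dt=(I+\mathcal L)^{-1}$,

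$$\int_0^1\beta(a_t,a_t)\,dt=\beta\big(s_4,(I+\mathcal L)^{-1}s_4\big)+o_P(1).$$

It remains to treat the trace in (28). Change one group of $\xi$, and mark the new quantities with primes. Then

$$R-R'=\big(I+J(L-V)\big)^{-1}(J-J')\big(I+(L-V)J'\big)^{-1}$$

has rank at most $\kappa$. By (20), $\|R-R'\|_*\le C$.

The form $\mathrm{Tr}[N\eta_1(N')]$ is symmetric, so (14) shows that $\mathrm{Tr}[R_t\eta_1(R_t)]$ changes by $O(1/d)$. Its integral over $t$ and $\omega$ is bounded, and is stable by Efron–Stein. Therefore

$$\bar f+\tfrac12\chi-\tfrac12\beta\big(s_4,(I+\mathcal L)^{-1}s_4\big)\quad\text{is stable.}$$

### D.3 The Remaining Factor

**The fluctuation of $f$.** We show that $\log\mathbb E_\omega e^{f-\bar f}$ is stable. It is bounded, since $f$ is $C$-Lipschitz in $\tilde G$.

Change one group of $\xi$ again. By (11) and (20), the gradients in $\tilde G$ satisfy

$$\|\nabla f\|,\ \|\nabla f'\|\le C/\sqrt d,\qquad\|\nabla(f'-f)\|_*\le C/\sqrt d,$$

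where the first two are operator norms. For $f_\tau=f+\tau(f'-f)$, the covariance identity gives

$$\Big|\frac d{d\tau}\log\mathbb E_\omega e^{f_\tau-\mathbb E_\omega f_\tau}\Big|=\frac{|\mathrm{Cov}_\omega(f'-f,e^{f_\tau})|}{\mathbb E_\omega e^{f_\tau}}\le\frac Cd .$$

Efron–Stein proves stability.

**The conditioning term.** We show that $\Theta$ is stable. With $R=R_1$, we have $e^\Theta=\det(I+W(\Gamma)R)$.

By (25), $W(\Gamma)$ is a sum of boundedly many matrices $d^{-1}(Dv)(D'z)^T$ and their transposes, where $v=\Sigma_z^{-1}(b-Wz-\xi_0)$. By (33), up to an error of norm $o_P(\sqrt d)$, the vector $v$ is a sum of vectors $Dh$ with

$$h\in\{z,\ \xi,\ \xi_0,\ Wz\}.$$

Here we used (31), and that $z^TDWz/d$ and $z^TD\xi_0/d$ tend to zero in probability. By Sylvester's identity, stability of $e^\Theta$ reduces to stability of $h^TDRD'h'/d$ for $h,h'$ in this list.

With probability tending to one, $\|z\|+\|\xi\|\le C\sqrt d$. For such $\xi$, the gradient of $h^TDRD'h'/d$ in $\omega$ has norm at most

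$$Cd^{-1/2}\big(1+\|W\|+\|\xi_0\|/\sqrt d\big)^2 .$$

By the Poincaré inequality, it suffices to consider the conditional mean given $\xi$.

Terms containing exactly one $\xi_0$ have mean zero. Terms containing two have mean $\mathrm{Tr}[DJ]/d+o(1)$ for some $D$, by (35). For the other terms, use (35) and the integration by parts formulas

$$\mathbb E_\omega[RDW]=\mathbb E_\omega[R\,\eta(RD)],\qquad\mathbb E_\omega[WDR]=\mathbb E_\omega[\eta(DR)R],$$

$$\mathbb E_\omega[WDRD'W]=\mathbb E_\omega[\eta(DR)RD'W]-\mathbb E_\omega\,\eta(DRD').$$

The coefficients of $\iota\pi(DRD')$ are normalized traces. By (14), (31), (35) and the Poincaré inequality,

$$\mathbb E_\omega\big\|\eta(DRD')-\iota\pi(D\bar JD')\big\|^2=o_P(1).$$

Each occurrence of $\eta$ can thus be replaced by a deterministic block diagonal matrix. The conditional means then reduce to quantities in (31), so $e^\Theta$ is stable. By (26), $\Theta$ is tight, and hence it is stable too.

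Given $\xi\in\mathcal G$, both $\Theta$ and $f-\bar f$ have bounded exponential moments of each fixed order. We may therefore replace $\Theta$ by its deterministic approximation in the last term of (32). That term is consequently stable.

### D.4 Return to the Original Problem

Adding the three expansions proves (8) under $\mu_{\mathcal A}$. Theorem 2 transfers it to $\mu_{\mathcal P}$.

Fix a large $\rho$. On $\{\|s\|\le\rho\}$, both $d\mu_{\mathcal P}/d\mu_{\mathcal A}$ and $e^{\Lambda(s)+\lambda_d}$ are bounded. By (8), their difference on this set tends to zero in $L^1(\mu_{\mathcal A})$.

By (6), the complement has $\mu_{\mathcal P}$-measure at most $Ce^{-c\rho^2}$. After normalization, the limit superior of the total variation error is therefore at most $Ce^{-c\rho^2}$. Letting $\rho=\rho_d$ grow slowly completes the proof. ∎

## E Proof of Corollaries 1 and 2

### E.1 Proof of Corollary 1

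Under $\mu_{\mathcal A}$, the vector $(U,s)$ is a normalized sum of $O(d)$ independent centered vectors with bounded third moments. It converges to $\mathcal N(0,\Omega)$. By Theorem 2, it is also tight under $\mu_{\mathcal P}$.

Pass to a subsequence along which $\lambda_d\to\lambda$. Testing against compactly supported functions, (5) and (8) show that the limit under $\mu_{\mathcal P}$ has density $e^{v^THv+\lambda}$ with respect to $\mathcal N(0,\Omega)$.

This limit is a probability measure, which forces $I-2\Omega^{1/2}H\Omega^{1/2}\succ0$. It is therefore a centered Gaussian, with covariance

$$\Omega^{1/2}(I-2\Omega^{1/2}H\Omega^{1/2})^{-1}\Omega^{1/2}=(I-2\Omega H)^{-1}\Omega .\qquad∎$$

### E.2 Proof of Corollary 2

Let $\mathcal S=\prod_i\mathcal S_i$, and pass to a subsequence along which $\lambda_d$, $\Lambda$ and the covariance of $s$ converge.

Conditioning $\mu_{\mathcal A}$ on $\mathcal S$ preserves the independence of the groups and the boundedness of their moments. By Hölder's inequality, the mean of the $i$th summand of $\sqrt d\,s$ changes by $O(p_i^{3/4})$, and its covariance by $O(p_i^{1/2})$. Moreover,

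$$\sum_ip_i^{3/4}=O(d^{1/4}),\qquad\sum_ip_i^{1/2}=O(d^{1/2}).$$

So $s$ has the same Gaussian limit with and without the conditioning. Under that limit $e^{\Lambda(s)+\lambda}$ has mean one, by Section E.1.

Truncate at $\|s\|\le\rho$, apply (5) and (8), and then let $\rho\to\infty$ using (6). This gives $\mu_{\mathcal P}(\mathcal S)-\mu_{\mathcal A}(\mathcal S)\to0$. ∎

## F Applications: Proof of Proposition 1

For $\epsilon\in(0,1]$, let $\mathcal F_\epsilon(P,Q,S,T)$ be the right side of (4), computed with $\xi\sim\mathcal N(0,\Sigma+\epsilon I)$. It maps PSD quadruples to PSD quadruples. It is continuous, because $\bar J=-\mathbb E[Z\xi^T](\Sigma+\epsilon I)^{-1}$.

Suppose that $(P,Q,S,T)=\tau\mathcal F_\epsilon(P,Q,S,T)$ for some $\tau\in[0,1]$. Then $S,T\preceq\kappa I$, and

$$V=\tau\,\iota\pi\bar J,\qquad\Sigma=\Sigma_0+\tau\,\iota\pi(\mathbb EZZ^T).$$

Let $\zeta=-\xi-VZ\in\partial\psi(Z)$. Integration by parts and the symmetry of $\beta$ give

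$$\mathbb E\,\zeta^TZ=\mathrm{Tr}[\bar J(\Sigma+\epsilon I)]-\mathrm{Tr}[V\,\mathbb EZZ^T]=\mathrm{Tr}[\bar J(\Sigma_0+\epsilon I)]\le Cd .$$

Strong monotonicity and the subgradient bound give $\zeta^TZ\ge\kappa^{-1}\|Z\|^2-\kappa\sqrt d\,\|Z\|$. Hence $\mathbb E\|Z\|^2\le Cd$ and $\mathrm{Tr}P+\mathrm{Tr}Q\le C$, uniformly in $\tau$ and $\epsilon$.

Apply Brouwer's theorem to $\mathcal F_\epsilon$ followed by radial projection onto a large ball in the PSD cone. The preceding bound excludes fixed points on the bounding sphere. So $\mathcal F_\epsilon$ itself has a fixed point.

At this point, $Z_y=-(I+\mathsf B(T))^{-1}\xi_y$ has covariance at least $cI$. Therefore

$$\mathsf A(Q)=\frac1d\,\mathbb E\big[G\,(\mathbb EZ_yZ_y^T)\,G^T\big]\succeq cI,$$

uniformly in $\epsilon$. Take a convergent subsequence as $\epsilon\to0$. The limiting $\Sigma$ is nonsingular, so the equations pass to the limit. This gives a solution of (4) satisfying Assumption 1(c). ∎
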